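# On the Price of Hard Input Bounds in Linear Quadratic Control with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic predictive controllers commonly meet hard input bounds by passing each noise sample through a fixed saturation function. We let the saturation depend on the past, and use this to compare hard bounds with root-mean-square (RMS) bounds for fully observed linear systems of order $n$ with Gaussian noise. Consider a controllable single-input system that starts at rest, has spectral radius at most one, and receives its noise through the input channel. We show that a hard bound equal to $15\sqrt n+2\sqrt{\ln(1/\varepsilon)}$ times the RMS bound brings the optimal average cost within a factor $1+\varepsilon$ of the RMS-constrained optimum. This ratio is optimal up to an absolute constant, whereas no finite ratio suffices for sums of memoryless saturations. For arbitrary linear systems on any finite horizon, a second-order cone program yields a hard-bounded policy that secures a fraction $(1-o(1))/\sqrt n$ of the cost reduction available under an RMS bound of the same size. No fraction above $1/\sqrt n$ can be guaranteed.

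## I. Introduction

Stochastic Model Predictive Control (MPC) treats limited actuators in two ways. One may constrain the variance of the input, or the probability that it is large. This leads to convex programs and linear controllers, but under Gaussian noise the resulting inputs are unbounded. Alternatively, one may insist on a hard bound, and the optimal policy is then generally out of computational reach.

Hokayem, Chatterjee and Lygeros [1] made the second route tractable by saturating each measured noise sample and optimizing a linear feedback of the saturated samples. They left the saturation function free, but it always acts on a single sample. We consider the following questions: (i) what is lost because the saturation has no memory? (ii) can it be given memory without destroying convexity? (iii) how much larger than an RMS bound must a hard bound then be to deliver the same performance?

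The method of [1] has been extended to sums of general functions of single samples [2], to output feedback [3], and to state chance constraints [4]. Bounded variance under bounded inputs is studied for marginally stable systems in [5], [6]. The recent scheme [7] obtains mean-square bounds for Schur stable systems from a Lyapunov function common to all saturation patterns. In the other direction, quadratic relaxations of the input constraint give lower bounds on the optimal cost [8]. We know of no earlier bound on the gap between the hard and the relaxed problem that depends only on the order of the system. The closest architecture to ours is that of Yu and Ho [9], who split each disturbance among several linear closed loops by memoryless projections.

Our results have three parts. Firstly, we offer each noise sample to a sequence of linear filters, and a filter takes it only if it has room for both the sample and its negative. This keeps the cost quadratic and replaces the $\ell_1$ constraint of [1] by an $\ell_2$ constraint, with a guarantee independent of the horizon (Proposition 4). Secondly, for controllable single-input systems with input noise and spectral radius at most one, we show that the variance of the input can be reduced at a polynomial price that depends only on $n$ (Lemma 7). Rejected samples can therefore be handed to ever slower controllers, which gives the main result (Theorem 8). Thirdly, we show that on this class no policy improves the resulting ratio by more than an absolute constant (Theorem 11).

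Several ingredients have precedents. Restricting the input of a linear controller to prevent saturation is the idea of the error governor [10]. Discarding samples to keep a random sum small is known as online thinning [11], [12]. Families of increasingly cautious gains are standard in low-gain design [13]. Our frequency-domain estimate is a local form of Zygmund's exponential integrability theorem [14], proved by the superharmonic method of [15].

We state the problem in §II and construct the policy in §III. The average cost is treated in §IV, the matching lower bound is derived in §V, and §VI concludes.

### Notation

We write $s_+=\max\{s,0\}$ and $\|\cdot\|$ for the Euclidean norm. Inequalities between symmetric matrices refer to the semidefinite order. For $\Sigma\succeq0$, let $\|z\|_\Sigma=\sup\{c^{\mathsf T}z : c^{\mathsf T}\Sigma c\le1\}$. This equals $(z^{\mathsf T}\Sigma^\dagger z)^{1/2}$ on the range of $\Sigma$, where $\dagger$ denotes the pseudoinverse, and is infinite elsewhere. The mean of a function $f$ over the unit circle is $\langle f\rangle$.

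For a standard normal $g$ and $v\ge0$, let $H(v)=\mathbb E[(|g|-v)_+^2]$. This function is convex and decreasing, and for $s>0$ and $c\in\mathbb R$,

$$\mathbb E\big[(|sg+c|-v)_+^2\big]\ge s^2H(v/s),\qquad H(v)\ge \tfrac13e^{-v^2}.\tag{1}$$

The first inequality holds because its left side is even and convex in $c$. The second follows by using $(v+y)^2/2\le v^2+y^2$ in $H(v)=\sqrt{2/\pi}\int_0^\infty y^2e^{-(v+y)^2/2}\,dy$.

## II. Problem Statement

Consider the system

$$x_{t+1}=Ax_t+Bu_t+Fw_t,\qquad t=0,1,\dots,\tag{2}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_0$ is given, and the $w_t$ are independent standard Gaussian vectors. The state is observed exactly. Without loss of generality $F$ has full column rank, so past noise samples are known. A *policy* makes each $u_t$ a measurable function of $w_0,\dots,w_{t-1}$. We compare the classes of hard-bounded and RMS-bounded policies,

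$$\Pi_h(U)=\{\pi:\|u_t\|_\infty\le U\text{ a.s. for all }t\},\qquad \Pi_s(\sigma)=\{\pi:\mathbb E[u_{t,i}^2]\le\sigma^2\text{ for all }t,i\}.$$

Clearly $\Pi_h(U)\subseteq\Pi_s(U)$.

The cost over a horizon $N$, with $Q_t\succ0$ and $R_t\succ0$, is

$$V(\pi)=\mathbb E\Big[\sum_{t<N}\big(x_t^{\mathsf T}Q_tx_t+u_t^{\mathsf T}R_tu_t\big)+x_N^{\mathsf T}Q_Nx_N\Big].$$

The *cost reduction* $\Delta(\pi)$ is the cost of the zero input minus $V(\pi)$. The average cost, with $x_0=0$, $Q\succ0$ and $R\succeq0$, is

$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[x_t^{\mathsf T}Qx_t+u_t^{\mathsf T}Ru_t\big].$$

Its infima over the two classes are denoted by $J_h(U)$ and $J_s(\sigma)$.

The policies over which [1] and [2] optimize have the form

$$u_t=d_t+\sum_{s<t}g_{t,s}(w_s).\tag{3}$$

No choice of the functions $g_{t,s}$ makes this class competitive with RMS-bounded control, even for stable scalar systems.

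**Proposition 1.** *Let $n=m=1$, $A=\alpha\in(0,1)$, $B=F=Q=1$ and $R=0$. Then $J_s(1)\le1$, whereas every policy in $\Pi_h(U)$ of the form (3) satisfies*

$$J(\pi)\ge\frac{H(2U)}{8(1-\alpha)}.$$

*Proof.* The feedback $u_t=-\alpha x_t$ proves the first claim. Let $2b_{t,s}$ be the essential supremum of $g_{t,s}(w_s)$ minus its essential infimum. By independence, $\sum_{s<t}b_{t,s}\le U$. Put $\tau=\lceil 1/(2-2\alpha)\rceil$ and $b_s=\sum_{s<t\le s+\tau}b_{t,s}$, so that $\sum_{s<T}b_s\le(T+\tau)U$.

The state $x_t$ is a constant plus independent terms, one for each $w_s$. For $s<t\le s+\tau$, the term belonging to $w_s$ lies within $b_s$ of $\alpha^{t-1-s}w_s$ plus a constant, and $\alpha^{t-1-s}\ge1/2$. By (1), its variance is at least $H(2b_s)/4$. Jensen's inequality gives

$$\sum_{t<T+\tau}\mathbb E[x_t^2]\ge\frac\tau4\sum_{s<T}H(2b_s)\ge\frac{\tau T}4H\big(2U(1+\tau/T)\big).$$

Divide by $T+\tau$ and let $T\to\infty$. ∎

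## III. Tractable Solution by Saturation with Memory

For $\varepsilon\in(0,1]$, set

$$\rho(\varepsilon)=\sqrt{n+2}+\sqrt{2\ln(2/\varepsilon)}.$$

Our controller is a bank of filters indexed by $k=0,1,\dots$. Filter $k$ has gains $K_{k,t}$, a radius $\rho_k=\rho(\varepsilon_k)$, and a state $z_{k,t}$ with $z_{k,0}=0$. Starting from any $\Sigma_{k,0}\succeq0$, define

$$A_{k,t}=A+BK_{k,t},\qquad \Sigma_{k,t+1}=A_{k,t}\Sigma_{k,t}A_{k,t}^{\mathsf T}+FF^{\mathsf T}.$$

The definition of $\|\cdot\|_\Sigma$ gives

$$\|A_{k,t}z\|_{\Sigma_{k,t+1}}\le\|z\|_{\Sigma_{k,t}},\qquad \|Fw\|_{\Sigma_{k,t+1}}\le\|w\|.\tag{4}$$

We say that filter $k$ *has room* for $w_t$ if

$$\|A_{k,t}z_{k,t}\pm Fw_t\|_{\Sigma_{k,t+1}}\le\rho_k\quad\text{for both signs.}\tag{5}$$

Let $\varphi_{k,t}=w_t$ for the first filter that has room, and $\varphi_{k,t}=0$ for all others. Given deterministic offsets $d_t$, the policy is

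$$z_{k,t+1}=A_{k,t}z_{k,t}+F\varphi_{k,t},\qquad u_t=d_t+\sum_kK_{k,t}z_{k,t}.\tag{6}$$

We allow two kinds of bank. In a finite bank, the last filter has zero gain and is deemed always to have room. In an infinite bank we require $\varepsilon_k\to0$. At most $t$ filters have nonzero state at time $t$, so by (4) some filter has room. In both cases $\sum_k\varphi_{k,t}=w_t$, and hence

$$x_t=\hat x_t+\sum_kz_{k,t},\tag{7}$$

where $\hat x_t$ is the noise-free response to $x_0$ and the offsets.

**Lemma 2.** *Let $\Lambda_{k,t}=\mathbb E[\varphi_{k,t}\varphi_{k,t}^{\mathsf T}]$. The vectors $\varphi_{k,t}$ have mean zero and are uncorrelated for distinct pairs $(k,t)$, and $\sum_k\Lambda_{k,t}=I$. Moreover, every filter subject to (5) satisfies*

$$|(K_{k,t}z_{k,t})_i|\le\rho_k\sqrt{(K_{k,t}\Sigma_{k,t}K_{k,t}^{\mathsf T})_{ii}}\tag{8}$$

*for all noise realizations, and*

$$\sum_{l>k}\Lambda_{l,t}\preceq\varepsilon_kI.\tag{9}$$

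*Proof.* Given the past, the choice of filter is an even function of $w_t$. Thus $\varphi_{k,t}$ is odd in $w_t$ and has conditional mean zero. Since each sample goes to exactly one filter, the first assertions follow.

Fix $k$ and drop it from the notation. By induction, $\|z_t\|_{\Sigma_t}\le\rho$: use (5) when the sample is taken and (4) otherwise. This gives (8).

To prove (9), let $\xi_t\sim\mathcal N(0,\Sigma_t)$ be independent of $w_t$. We claim that

$$\mathbb E[h(z_t)]\le\mathbb E[h(\xi_t)]\quad\text{for every convex Borel }h:\mathbb R^n\to[0,\infty].\tag{10}$$

This is clear for $t=0$. Write $\varphi_t=\chi w_t$, where $\chi\in\{0,1\}$ is even in $w_t$. By symmetry and convexity,

$$\mathbb E[h(z_{t+1})]=\tfrac12\mathbb E\big[h(A_tz_t+\chi Fw_t)+h(A_tz_t-\chi Fw_t)\big]\le\mathbb E[h(A_tz_t+Fw_t)].$$

Applying the induction hypothesis to the convex function $z\mapsto\mathbb E[h(A_tz+Fw_t)]$ proves (10).

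A sample passes beyond filter $k$ only if (5) fails. Let $c$ be a unit vector and $\lambda\in(0,1)$. A union bound over the two signs, Markov's inequality, and (10) for each fixed value of $w_t$ give

$$c^{\mathsf T}\sum_{l>k}\Lambda_{l,t}\,c\le2e^{-\lambda\rho^2/2}\,\mathbb E\Big[(c^{\mathsf T}w_t)^2\exp\Big(\tfrac\lambda2\|A_t\xi_t+Fw_t\|_{\Sigma_{t+1}}^2\Big)\Big].$$

The norm in the exponent equals $\|g\|$, where $g$ is a standard Gaussian vector of dimension $r\le n$ that is linear in $(\xi_t,w_t)$. Also, $c^{\mathsf T}w_t$ equals $b^{\mathsf T}g$ plus an independent Gaussian variable, for some $\|b\|\le1$. The expectation is therefore

$$(1-\lambda)^{-r/2}\Big(\frac{\|b\|^2}{1-\lambda}+1-\|b\|^2\Big)\le(1-\lambda)^{-(n+2)/2}.$$

Write $\rho=\sqrt{n+2}+s$ and choose $1-\lambda=(n+2)/\rho^2$. The bound becomes

$$2\Big(1+\frac s{\sqrt{n+2}}\Big)^{n+2}e^{-s\sqrt{n+2}-s^2/2}\le2e^{-s^2/2}=\varepsilon_k.\qquad∎$$

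**Remark 3.** Testing both signs in (5) keeps the saturated samples uncorrelated although they are no longer independent. The cost therefore retains the trace form found in [1].

We now choose the gains. Stack the inputs and noise samples over the horizon into $\bar u$ and $\bar w$. For strictly block lower triangular $\bar G$, let $V(\bar G,\bar d)$ be the cost of the affine policy $\bar u=\bar G\bar w+\bar d$. It splits as $V_1(\bar d)+V_2(\bar G)$, where $V_1$ is the noise-free cost, and both terms are strictly convex quadratics. With $\bar G_i$ the $i$-th row of $\bar G$, consider the second-order cone program

$$\min_{\bar G,\bar d}\ V(\bar G,\bar d)\quad\text{s.t.}\quad|\bar d_i|+\rho(\varepsilon)\|\bar G_i\|\le U,\quad i=1,\dots,Nm.\tag{11}$$

Programs of this form are familiar from chance-constrained control [16]. The next result turns the solution into a policy that never violates the bound.

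**Proposition 4.** *Let the system (2), $x_0$ and $N$ be arbitrary, let $U>0$ and $\varepsilon\in(0,1)$, and let $(\bar G^*,\bar d^*)$ solve (11). There is a policy $\pi\in\Pi_h(U)$ of the form (6), with two filters, such that*

$$V(\pi)\le(1-\varepsilon)V(\bar G^*,\bar d^*)+\varepsilon V(0,\bar d^*).\tag{12}$$

*For every $\sigma>0$ it satisfies*

$$\Delta(\pi)\ge(1-\varepsilon)\min\Big\{1,\frac U{\sigma\sqrt{1+\rho(\varepsilon)^2}}\Big\}\sup_{\pi'\in\Pi_s(\sigma)}\Delta(\pi').\tag{13}$$

*Proof.* Fix $\bar d=\bar d^*$. Rows with $|\bar d_i^*|=U$ must vanish, and we regard those input components as unavailable for feedback. For the remaining rows, $\bar G=0$ is strictly feasible. Hence $\bar G^*$ is the unique minimizer of $V_2(\bar G)+\sum_i\lambda_i\|\bar G_i\|^2$ for some multipliers $\lambda_i\ge0$.

This is an unconstrained linear quadratic problem with increased input weights, so $\bar G^*$ is generated by its Riccati gains $K_t$. Let $P_t$ and $P_t^0$ be the cost-to-go matrices of these gains and of the zero gain, under the original weights. The Riccati matrix of the modified problem lies above $P_t$ because the weights have increased, and below $P_t^0$ by optimality. Thus $P_t\preceq P_t^0$.

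Give filter $0$ the gains $K_t$, with $\Sigma_{0,0}=0$ and $\varepsilon_0=\varepsilon$. Let filter $1$ be the last one, and use the offsets $\bar d^*$. The diagonal entries of the matrices $K_t\Sigma_{0,t}K_t^{\mathsf T}$ are the numbers $\|\bar G_i^*\|^2$, so (8) and (11) show that $\pi\in\Pi_h(U)$. By (7) and Lemma 2,

$$\begin{aligned}V(\pi)&=V_1(\bar d^*)+\sum_{t<N}\operatorname{tr}\big(F^{\mathsf T}P_{t+1}F\Lambda_{0,t}+F^{\mathsf T}P^0_{t+1}F\Lambda_{1,t}\big)\\&=V(\bar G^*,\bar d^*)+\sum_{t<N}\operatorname{tr}\big(F^{\mathsf T}(P^0_{t+1}-P_{t+1})F\Lambda_{1,t}\big).\end{aligned}$$

By (9), the last sum is at most $\varepsilon(V_2(0)-V_2(\bar G^*))$, which proves (12). Since $(\bar G^*,0)$ is feasible, $V_1(\bar d^*)\le V_1(0)$. Therefore

$$\Delta(\pi)\ge(1-\varepsilon)\big(V(0,0)-V(\bar G^*,\bar d^*)\big).$$

Now take $\pi'\in\Pi_s(\sigma)$ with input $\bar u$, and put $\bar d=\mathbb E[\bar u]$ and $\bar G=\mathbb E[\bar u\bar w^{\mathsf T}]$. By causality, $\bar G$ is strictly block lower triangular. The remainder $\bar u-\bar G\bar w-\bar d$ has mean zero and is uncorrelated with $\bar w$. Hence $V(\bar G,\bar d)\le V(\pi')$ and $\bar d_i^2+\|\bar G_i\|^2\le\sigma^2$.

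Let $\theta$ be the minimum in (13). By the Cauchy–Schwarz inequality, $(\theta\bar G,\theta\bar d)$ is feasible in (11). By convexity, its cost reduction is at least $\theta\Delta(\pi')$, and (13) follows. ∎

For $\sigma=U$ and $\varepsilon=1/n$, the factor in (13) is $(1-o(1))/\sqrt n$ as $n\to\infty$, uniformly in all other data. Since $\Pi_h(U)\subseteq\Pi_s(U)$, the same guarantee holds relative to the optimal hard-bounded policy.

### A. Example

No policy can guarantee more than $1/\sqrt n$ in the comparison with $\Pi_s(U)$.

**Example 5.** Let $N=2$, $x_0=0$, and let $A$, $F$, $Q_t$ and $R_0$ be identity matrices. Given $\delta\in(0,1)$, choose $C\in\mathbb R^{m\times n}$ whose rows are unit vectors and satisfy $\|Cv\|_\infty\ge(1-\delta)\|v\|$ for all $v$. Put $B=C^\dagger$ and $R_1=B^{\mathsf T}B+\mu(I-CB)$, with $\mu>0$. The policy $u_0=0$, $u_1=-UCw_0$ belongs to $\Pi_s(U)$ and has $\Delta=2nU(1-U)$.

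For a policy in $\Pi_h(U)$, write $u_1=Cv+q$ with $v=Bu_1$. Then $(1-\delta)\|v\|\le U+\|q\|$. Dropping nonnegative terms of the cost gives

$$\Delta\le\mathbb E\big[2\|w_0\|\|v\|-\mu\|q\|^2\big]\le\frac{2U\sqrt n}{1-\delta}+\frac n{\mu(1-\delta)^2}.$$

The ratio of this bound to $2nU(1-U)$ tends to $1/\sqrt n$ as $\mu\to\infty$ and then $U,\delta\to0$. △

## IV. Average Cost Analysis

The policy of Proposition 4 leaves rejected samples uncontrolled. This is costly when $A$ has eigenvalues near the unit circle. We now pass those samples to slower controllers, under the following hypothesis.

**Assumption 6.** The input is scalar, $F=B$, the pair $(A,B)$ is controllable, the spectral radius of $A$ is at most one, and $x_0=0$.

Jordan blocks on the unit circle are allowed. If $F$ is a nonzero multiple of $B$, rescaling the input gives $F=B$.

For a stabilizing gain $K$, let $\Sigma_K$ be the stationary state covariance under $u_t=Kx_t$, and let $\sigma_K^2=K\Sigma_KK^{\mathsf T}$. Define

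$$a(\zeta)=\det(I-\zeta A),\qquad c_K(\zeta)=\det(I-\zeta(A+BK)),\qquad \nu(\zeta)=\zeta\operatorname{adj}(I-\zeta A)B.$$

With $\zeta$ as the delay variable, the closed-loop transfer functions from $w$ to $u+w$ and to $x$ are $a/c_K$ and $\nu/c_K$. Hence

$$1+\sigma_K^2=\big\langle|a/c_K|^2\big\rangle,\qquad \Sigma_K=\big\langle\nu\nu^*/|c_K|^2\big\rangle.\tag{14}$$

The polynomials $a$ and $c_K$ equal one at the origin and have no zeros in the open unit disc. By Jensen's formula,

$$\langle\ln|a|\rangle=\langle\ln|c_K|\rangle=0.\tag{15}$$

### A. Slowing Down a Linear Controller

The point of the next lemma is that its constant involves nothing but the order of the system.

**Lemma 7.** *Under Assumption 6, for every stabilizing $K$ and every $\theta\in(0,1/2]$ there is a stabilizing $K'$ with*

$$\sigma_{K'}^2\le\theta\sigma_K^2,\qquad \Sigma_{K'}\preceq(8/\theta)^{8n}\,\Sigma_K.$$

*Proof.* Put $X=|a/c_K|^2$ and $M=\langle X\rangle=1+\sigma_K^2$, and let

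$$\delta=e^{-1}(\theta/8)^{6n},\qquad \eta=\theta\delta/4,\qquad \Phi(s)=s-1-\ln s\ge0.$$

*Step 1: the sensitivity is rarely very small.* We show that

$$\big\langle(\ln(\delta/X))_+\big\rangle\le\tfrac\theta2\ln M.\tag{16}$$

Let $v=(-1-\ln X)_+/(6n)$. Since $M\ge1$, we have $6nv\le\Phi(X/M)$. By (15), it follows that $6n\langle v\rangle\le\ln M$.

Each of $a$ and $c_K$ is a product of $n$ factors $1-\lambda\zeta$ with $|\lambda|\le1$, and each factor has positive real part in the open disc. Summing principal logarithms, we obtain a holomorphic function

$$h=-\frac{1+2\log(a/c_K)}{6n},\qquad |\operatorname{Im}h|\le\frac\pi3,\qquad h(0)<0.$$

The continuous function $W(x+iy)=\sinh(x_+)\cos y-x_+$ is harmonic off the line $x=0$. Across that line, $\partial_xW$ jumps by $\cos y-1\le0$. Thus $W$ is superharmonic, and so is $W\circ h$. Its mean over a circle of radius $r<1$ is at most $W(h(0))=0$. As $\cos(\operatorname{Im}h)\ge1/2$, the function $v_r(\zeta)=(\operatorname{Re}h(r\zeta))_+$ satisfies $\langle\sinh v_r\rangle\le2\langle v_r\rangle$.

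Let $r\to1$. Fatou's lemma applies on the left. Dominated convergence applies on the right, because $|1-r\lambda\zeta|\ge|1-\lambda\zeta|/2$. We obtain $\langle\sinh v\rangle\le2\langle v\rangle$.

With $b=\ln(8/\theta)$, convexity of $\sinh$ on $[0,\infty)$ gives

$$(v-b)_+\le\frac{\sinh v}{\cosh b}\le\frac\theta4\sinh v.$$

Since $6n(v-b)_+=(\ln(\delta/X))_+$, taking means proves (16).

*Step 2: the new gain.* By the Fejér–Riesz theorem,

$$|a|^2+\eta|c_K|^2=\gamma|c'|^2\quad\text{on the unit circle},$$

where $\gamma>0$ and $c'$ is a real polynomial of degree at most $n$, with $c'(0)=1$ and no zeros in the closed disc. Pole placement gives a stabilizing $K'$ with $c_{K'}=c'$. Since $|a|,|c_K|\le2^n$ and $\langle|c'|^2\rangle\ge1$, we have $\gamma\le2\cdot4^n$. By (14), $\Sigma_{K'}\preceq(\gamma/\eta)\Sigma_K$, and

$$\gamma/\eta\le e\,4^n(8/\theta)^{6n+1}\le(8/\theta)^{8n}.$$

*Step 3: the new input variance.* By (15), $\ln\gamma=\langle\ln(1+\eta/X)\rangle$. By (14) and concavity,

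$$1+\sigma_{K'}^2=\gamma\Big\langle\frac X{X+\eta}\Big\rangle\le\frac\gamma{1+\eta/M}.\tag{17}$$

The function

$$\Psi(s)=\Phi(\min\{s/\delta,1\})-\tfrac\theta2\ln s-\ln(1+\eta/s)$$

is continuously differentiable on $(0,\infty)$. For $s\ne\delta$,

$$s^2\Psi''(s)=\mathbf 1_{\{s<\delta\}}+\frac\theta2-\Big(1-\frac{s^2}{(s+\eta)^2}\Big)\ge0,$$

because the last bracket is at most $\min\{1,2\eta/s\}$. Hence $\Psi$ is convex. Using Jensen's inequality, the bound $\Phi(s)\le-\ln s$ for $s\le1$, and (15)–(16), we find

$$-\tfrac\theta2\ln M-\ln(1+\eta/M)=\Psi(M)\le\langle\Psi(X)\rangle\le\tfrac\theta2\ln M-\ln\gamma.$$

With (17), this gives $1+\sigma_{K'}^2\le M^\theta\le1+\theta\sigma_K^2$. ∎

### B. Hard Bounds versus RMS Bounds

**Theorem 8.** *Let Assumption 6 hold, let $\varepsilon\in(0,1]$, and put*

$$\kappa=15\sqrt n+2\sqrt{\ln(1/\varepsilon)}.$$

*For every stabilizing gain $K$ there is a policy such that, for all $t$,*

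$$|u_t|\le\kappa\sigma_K,\qquad \mathbb E[x_tx_t^{\mathsf T}]\preceq(1+\varepsilon)\Sigma_K,\qquad \mathbb E[u_t^2]\le(1+\varepsilon)\sigma_K^2.\tag{18}$$

*Consequently, for all $Q\succ0$, $R\ge0$ and $\sigma>0$,*

$$J_h(\kappa\sigma)\le(1+\varepsilon)J_s(\sigma)<\infty.\tag{19}$$

*Proof.* Let $K_0=K$. For $k\ge1$, obtain $K_k$ from Lemma 7 with $\theta=64^{-k}$. Then

$$\sigma_{K_k}\le8^{-k}\sigma_K,\qquad \Sigma_{K_k}\preceq\Gamma_k\Sigma_K,\qquad \Gamma_k=8^{8n(2k+1)}.$$

Use the infinite bank (6) with these constant gains, zero offsets, $\Sigma_{k,t}\equiv\Sigma_{K_k}$, and $\varepsilon_k=\varepsilon2^{-k-1}/\Gamma_{k+1}$.

By Lemma 2, the filter states are uncorrelated. The covariance of $z_{0,t}$ is at most $\Sigma_K$, and that of $z_{k+1,t}$ is at most $\varepsilon_k\Sigma_{K_{k+1}}$. Therefore (7) gives

$$\mathbb E[x_tx_t^{\mathsf T}]\preceq\Big(1+\sum_{k\ge0}\varepsilon_k\Gamma_{k+1}\Big)\Sigma_K=(1+\varepsilon)\Sigma_K.$$

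Likewise, $\mathbb E[u_t^2]\le(1+\sum_k\varepsilon_k)\sigma_K^2\le(1+\varepsilon)\sigma_K^2$.

For the hard bound, note that

$$2\ln\frac2{\varepsilon_k}=2\ln\frac1\varepsilon+\big(2k+4+48n(2k+3)\big)\ln2\le2\ln\frac1\varepsilon+103n(k+1).$$

Since $\sqrt3+\sqrt{103}<12$, we get $\rho_k\le\sqrt{k+1}\,\big(12\sqrt n+\sqrt{2\ln(1/\varepsilon)}\big)$. Moreover,

$$\sum_{k\ge0}\sqrt{k+1}\,8^{-k}\le\sum_{k\ge0}(1+k/2)8^{-k}=\frac{60}{49}<\frac54.$$

Now (8) gives $|u_t|\le\sum_k\rho_k8^{-k}\sigma_K\le\kappa\sigma_K$, which proves (18).

Lemma 7 shows that $J_s(\sigma)<\infty$. To obtain (19), we recall the standard reduction to linear gains. Let $\pi'\in\Pi_s(\sigma)$ have finite cost. Along some sequence of times $T$, the quantity $\mathbb E\|x_T\|^2$ stays bounded and the time-averaged second moment matrix of $(x_t,u_t)$ converges. The limit is positive semidefinite, so it can be written as

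$$\begin{bmatrix}Y&YK^{\mathsf T}\\KY&KYK^{\mathsf T}+\omega\end{bmatrix},\qquad Y\succeq0,\quad\omega\ge0.$$

Averaging the second moments of (2) gives

$$Y=(A+BK)Y(A+BK)^{\mathsf T}+(1+\omega)BB^{\mathsf T}.$$

By controllability, $K$ is stabilizing and $Y=(1+\omega)\Sigma_K$. Thus $\sigma_K\le\sigma$ and $\operatorname{tr}(Q\Sigma_K)+R\sigma_K^2\le J(\pi')$. Applying (18) to this gain proves (19). ∎

**Remark 9.** The condition $F=B$ cannot be dropped. Consider the controllable, Schur stable system

$$x_{t+1,1}=\tfrac12x_{t,2}+w_t,\qquad x_{t+1,2}=x_{t,1}+u_t,$$

with $Q=\operatorname{diag}(1,\mu)$ and $R=0$. The feedback $u_t=-x_{t,1}$ gives $J_s(1)\le1$, whereas (1) gives $J_h(U)\ge\mu H(U)$. Since $\mu$ is arbitrary, no ratio depending only on $n$ and $\varepsilon$ suffices. Proposition 4 still applies to such systems.

## V. An Extremal Example

One might expect a hard bound of a few standard deviations to suffice for a scalar input, whatever the order of the system. The chain of $n$ integrators shows otherwise. With $\nabla y_t=y_t-y_{t-1}$, let

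$$\nabla^ny_{t+1}=u_t+w_t,\qquad x_t=(y_t,\dots,y_{t-n+1})^{\mathsf T},\qquad x_0=0.\tag{20}$$

This system satisfies Assumption 6. Take $Q=I/n$ and $R=0$, so that $J$ is the average of $\mathbb E[y_t^2]$.

**Proposition 10.** *There is an absolute constant $c_1>0$ such that, for the system (20) with any $n\ge1$, $0<\sigma\le1$ and $0<U\le\sqrt n/18$,*

$$J_s(\sigma)\le\Big(\frac{2n}{\sigma^2}\Big)^{2n-1},\qquad \Big(\frac{c_1n^2}{U^2}\Big)^{2n-1}\le J_h(U)\le\Big(\frac{900\,n^2}{U^2}\Big)^{2n-1}.$$

*Proof.* Place all closed-loop poles at $1-\beta$, where $\beta=\sigma^2/(2n)$. On the unit circle, $|1-(1-\beta)\zeta|\ge(1-\beta/2)|1-\zeta|$. By (14),

$$1+\sigma_K^2\le(1-\beta/2)^{-2n}\le(1-\sigma^2/2)^{-1}\le1+\sigma^2.$$

The cost of this gain is

$$\big\langle|1-(1-\beta)\zeta|^{-2n}\big\rangle\le\frac{\beta^{2-2n}}{\beta(2-\beta)}\le\beta^{1-2n}.$$

This proves the first claim. The upper bound on $J_h$ follows from Theorem 8 with $\varepsilon=1$ and $\sigma=U/(15\sqrt n)$.

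For the lower bound, we test (20) against a function that is concentrated near time zero but has a very small $n$-th derivative. Let $L=n/(324U^2)\ge1$, and for $s\ge0$ define

$$q(s)=\Big(\frac{\sin\sqrt s}{\sqrt s}\Big)^4,\qquad f(s)=q(s/L)\,e^{-s/(nL)}.$$

We have $0\le f(s)\le\min\{1,L^2/s^2\}$, and $f\ge1/6$ on $[0,L]$. Hence

$$\sum_{j\ge0}f(j)\le3L,\qquad \sum_{j\ge0}f(j)^2\ge L/36.\tag{21}$$

For $k\ge1$, Poisson's integral

$$\frac{d^k}{ds^k}\cos\sqrt s=\frac{(-1)^k}{2^{2k-1}(k-1)!}\int_0^1(1-r^2)^{k-1}\cos(r\sqrt s)\,dr$$

shows that the modulus of this derivative is largest at $s=0$, where it equals $k!/(2k)!$. Now $q(s)=\mathbb E[\cos(\omega\sqrt s)]$, where $\omega$ is a sum of four independent variables uniform on $[-1,1]$. Thus $|q^{(k)}|\le16^kk!/(2k)!$, and Leibniz's rule gives

$$|f^{(n)}(s)|\le\frac{e^{-s/(nL)}}{(nL)^n}\sum_{k=0}^n\frac{(4n)^{2k}}{(2k)!}\le\frac{e^{4n}e^{-s/(nL)}}{(nL)^n}.$$

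Put $\psi_j=\sum_{i=0}^n(-1)^i\binom nif(j+i)$. Then $|\psi_j|\le\max_{[j,j+n]}|f^{(n)}|$, so

$$\|\psi\|_1\le2e^{4n}(nL)^{1-n}.\tag{22}$$

Take any $\pi\in\Pi_h(U)$ with finite cost. Summation by parts in (20) gives

$$\sum_{j\ge0}\psi_jy_{t+1+j}=\sum_{j\ge0}f(j)w_{t+j}+\sum_{j\ge0}f(j)u_{t+j}+\ell(x_t),$$

where $\ell$ is linear. All series converge in mean square, since their coefficients decay exponentially and $\mathbb E[y_t^2]$ grows at most polynomially.

By (21), the first sum on the right is Gaussian with variance at least $L/36$, and it is independent of $x_t$. The second sum is at most $3LU$ in modulus, however the policy reacts to the noise. Conditioning on $x_t$ and using (1) and the Cauchy–Schwarz inequality, we get

$$\|\psi\|_1\sum_{j\ge0}|\psi_j|\,\mathbb E[y_{t+1+j}^2]\ge\frac L{36}H\big(18U\sqrt L\big)\ge\frac L{108}e^{-n}.$$

Average over $t<T$ and let $T\to\infty$. For each $j$, the average of $\mathbb E[y_{t+1+j}^2]$ has upper limit at most $J(\pi)$, and it is $O(j+1)$ uniformly in $T$. The reverse Fatou lemma gives $\|\psi\|_1^2J(\pi)\ge Le^{-n}/108$. By (22),

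$$J(\pi)\ge\frac{e^{-9n}}{432\,n}(nL)^{2n-1}\ge\big(e^{-16}nL\big)^{2n-1}.$$

This is the claim with $c_1=e^{-16}/324$. ∎

Let $\kappa^*(n,\varepsilon)$ be the infimum of those $\kappa>0$ for which (19) holds for every system of order at most $n$ satisfying Assumption 6, all weights, and all $\sigma>0$.

**Theorem 11.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $\varepsilon\in(0,1]$,*

$$c\sqrt{n+\ln(1/\varepsilon)}\ \le\ \kappa^*(n,\varepsilon)\ \le\ 15\sqrt n+2\sqrt{\ln(1/\varepsilon)}.$$

*Proof.* The upper bound is Theorem 8. Suppose that $\kappa$ has the stated property, and take $\sigma=1$. Either $\kappa>\sqrt n/18$, or Proposition 10 gives $(c_1n^2/\kappa^2)^{2n-1}\le2(2n)^{2n-1}$. In both cases $\kappa^2\ge c_1n/4$.

Next consider the single integrator, for which $u_t=-x_t$ gives $J_s(1)\le1$. Under the hard bound $\kappa$, inequality (1) gives, for $t\ge1$,

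$$\mathbb E[x_{t+1}^2]\ge1+\mathbb E\big[(|x_t|-\kappa)_+^2\big]\ge1+\tfrac13e^{-\kappa^2}.$$

Hence $\ln(1/\varepsilon)\le\kappa^2+\ln3$. Together, the two estimates give $n+\ln(1/\varepsilon)\le3n+\kappa^2\le(1+12/c_1)\kappa^2$. ∎

## VI. Conclusions

Giving memory to the noise saturation of [1] preserves a convex design problem and yields guarantees that depend only on the order of the system. For Gaussian noise on a finite horizon, the worst-case fraction of the cost reduction that survives when an RMS bound is made hard is asymptotic to $1/\sqrt n$. Under Assumption 6, the worst-case ratio of hard bound to RMS bound needed to preserve the average cost within a factor $1+\varepsilon$ is of order $\sqrt{n+\ln(1/\varepsilon)}$.

The constants in Theorem 11 have not been optimized, and the controller of Theorem 8 uses countably many filters, finitely many of which are active at any time. Proposition 1 concerns the policy class (3) and does not cover the closed loop obtained by re-optimizing over that class at every step. That closed loop and non-Gaussian noise remain to be studied.
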